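# Colourings of the mesh and the accuracy of functional cost bounds for elliptic optimal control problems with distributed control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional bounds of Gaevskaya, Hoppe, and Repin enclose the optimal cost of an unconstrained distributed control problem. We ask whether the enclosure computed from continuous states of degree $k$ and discontinuous controls of degree $k-1$ closes uniformly in the control cost $a$. For a convex polyhedron, a quasi-uniform mesh of size $h$, zero targets, and loads in the unit ball of $L_2$, its largest width is equivalent to $\min\{H^2,\,h^2+h^4/a\}$. If $k=1$, then $H$ is the largest Friedrichs constant of a union of simplices whose vertices can be coloured black and white so that every simplex carries both colours in the same proportion. If $k\ge2$, then $H$ is the Friedrichs constant of the whole domain. Uniform convergence therefore fails under regular refinement and, for $k\geq 2$, on all quasi-uniform meshes. For $k=1$ it holds on suitably irregular meshes.

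**AMS subject classifications.** 49M25, 65N15, 65N30

## 1. Introduction

Continuous piecewise affine states combined with piecewise constant controls form the classical discretization of elliptic control problems. First order error estimates go back to Falk [3] and Geveci [8], and their constants depend on the control cost $a$. The dependence on $a$ has been studied for quasi-best approximation in [6] and for a posteriori estimates in [7]. On a fixed mesh, the constants obtained there grow as $a\to0$. Other treatments of the control include variational discretization [13] and one piecewise constant basis function per node [15].

Gaevskaya, Hoppe, and Repin [5] derived guaranteed bounds $J^\ominus\le\bar J\le J^\oplus$ for the optimal value of a gradient tracking problem; see [16, 20] for later developments. They evaluated the bounds at the classical discrete solution, on uniform meshes and with $a=1$, and observed rapid convergence.

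In this paper we ask on which meshes this convergence is uniform in $a$. The answer depends on vertex colourings. We treat states of degree $k$ and controls of degree $k-1$ in dimension $n\ge2$, without control constraints, and with the targets normalized to zero. The results are as follows.

- On every shape-regular mesh, the best $a$-independent stability constant of the discrete control is equivalent to a weighted Friedrichs constant (Theorem 3.4, Proposition 5.1). For $k=1$ it is that of the worst colourable subdomain.
- On convex domains and quasi-uniform meshes, this defines an effective mesh size $H$. It determines the worst-case width of the enclosure for every $a$, up to constants (Theorem 4.3).
- In the same setting, the best $a$-independent estimate of the control for $f\in H_0^1(\Omega)$ is $\|u_h-\bar u\|\lesssim H\|\nabla f\|$. This also holds for the usual $L_2$ tracking functional (Theorem 5.2).
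- Regular refinement never makes $H$ small. On the standard mesh of a square, with $k=1$, we determine how many diagonals must be flipped to reach a given $H$ (Section 6).
- On an explicit periodic mesh, the piecewise constant controls fail to converge for every nonzero smooth load of compact support, if $a$ decreases fast enough with $h$ (Section 7).

The loss is caused by states whose projection onto the control space almost vanishes. They resemble the hourglass modes of reduced integration [4], and their effect resembles Seidman's nonconvergence of least squares approximations [19].

The closest earlier work on these modes is combinatorial. Dynnikov and Novikov [2] described the vertex functions that sum to zero on every triangle by means of a holonomy group; see also [11, 14]. Symmetric orthogonal polynomials have been glued across triangles in [1]. Under Dirichlet conditions there is no exact mode, so our question is a quantitative one. We know of no earlier two-sided estimate of the stability constant on general meshes, nor of a criterion for uniformity in $a$.

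## 2. Problem statement and optimality conditions

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz polyhedron with boundary $\Gamma$, and let $Y_0=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L_2(\Omega)$. The solution in $Y_0$ of $-\Delta y=g$ is denoted by $y_g$. The Friedrichs constant of an open set $\omega\subset\Omega$ is
$$C_\omega=\sup_{0\ne\varphi\in H_0^1(\omega)}\|\varphi\|/\|\nabla\varphi\|.$$
Functions in $H^1_0(\omega)$ are extended by zero.

**Problem P.** Given $f\in L_2(\Omega)$ and $a>0$, minimize
$$J(y,u)=\tfrac12\|\nabla y\|^2+\tfrac a2\|u\|^2$$
over $u\in L_2(\Omega)$, subject to $y=y_{u+f}$.

Let $\mathcal T$ be a conforming simplicial mesh of $\Omega$ with at least one interior vertex. The function $h_{\mathcal T}$ equals $\operatorname{diam}T$ on $T$, and $h=\max h_{\mathcal T}$. A *face* has dimension $n-1$. The *star* of a vertex consists of the elements containing it. Since $\Omega$ is Lipschitz, any two of these elements are joined through faces within the star.

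Fix $k\ge1$. Let $Y_h\subset Y_0$ consist of the continuous piecewise polynomials of degree at most $k$, and $\mathcal U_h$ of all piecewise polynomials of degree at most $k-1$. The $L_2$ projections onto these spaces are $Q_h$ and $\Pi$, respectively. Define $A_h:Y_h\to Y_h$ by $(A_hy,v)=(\nabla y,\nabla v)$.

**Problem P$_h$.** Minimize $J$ over $Y_h\times\mathcal U_h$, subject to $A_hy=Q_h(u+f)$.

Both problems are strictly convex. Their solutions are characterized by
$$\bar u=-\bar y/a,\qquad -\Delta\bar y+\bar y/a=f,\tag{2.1}$$
$$u_h=-\Pi y_h/a,\qquad A_hy_h+Q_h\Pi y_h/a=Q_hf.\tag{2.2}$$
Put $\bar J=J(\bar y,\bar u)$. Testing (2.1) with $\bar y$, and comparing with the control $-f$, we obtain
$$\|\bar u\|\le\|f\|,\qquad \bar J=\tfrac12(f,\bar y)\le\tfrac a2\|f\|^2.\tag{2.3}$$

For our data, Proposition 3.1 of [5] states that, for all $u\in L_2(\Omega)$ and $y\in Y_0$,
$$J(y_{u+f},u)=\mathbf C_y+\tfrac12\|\nabla(y_{u+f}-y)\|^2+\tfrac a2\|u+y/a\|^2,\tag{2.4}$$
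where $\mathbf C_y=(f,y)-\frac12\|\nabla y\|^2-\frac1{2a}\|y\|^2$. This is checked by expanding the squares. We study the bounds
$$J^\ominus=\mathbf C_{y_h},\qquad J^\oplus=J(y_{u_h+f},u_h).$$
The first is the minorant computed in [5, Section 7]. The second is the infimum of the majorant of [5] over its free flux and parameter. Our lower estimates for $J^\oplus$ thus apply to every choice of these.

Expansion about the optimal solution gives
$$J^\oplus-\bar J=\tfrac12\|\nabla y_{u_h-\bar u}\|^2+\tfrac a2\|u_h-\bar u\|^2,$$
$$\bar J-J^\ominus=\tfrac12\|\nabla(y_h-\bar y)\|^2+\tfrac1{2a}\|y_h-\bar y\|^2.\tag{2.5}$$
The first quantity is the squared control error in the combined norm of [5]. By (2.2) and (2.4),
$$J^\oplus-J^\ominus=\tfrac12\|\nabla(y_{u_h+f}-y_h)\|^2+\tfrac1{2a}\|y_h-\Pi y_h\|^2.\tag{2.6}$$

*Remark 2.1.* The functional in [5] contains targets $y^d\in Y_0$ and $u^d$. Suppose that $\Delta y^d\in L_2(\Omega)$ and $u^d\in\mathcal U_h$. Subtract $y^d$ from the state and its Ritz projection from the discrete state. Then $\bar u-u^d$ and $u_h-u^d$ are the controls of Problems P and P$_h$ with the load $f+u^d+\Delta y^d$. Our statements on these controls therefore cover such targets.

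We write $A\lesssim B$ for $A\le CB$, and $A\simeq B$ if also $B\lesssim A$. In Section 3, $C$ depends only on $n$, $k$, and shape regularity. Afterwards it may also depend on $\Omega$ and on the quasi-uniformity constant. It never depends on $a$ or $h$.

## 3. The stability constant and its geometric form

The central quantity is
$$\kappa=\sup_{0\ne v\in Y_h}\frac{\|v\|}{\|\Pi v\|}.$$
Taking for $v$ the $k$th power of an interior hat function shows that
$$\kappa^{-2}\le\theta<1,\qquad\theta=\theta(n,k).\tag{3.1}$$

We call a nonempty set $\mathcal S\subset\mathcal T$ *equicolourable* if, for some $j\in\{1,\dots,n\}$, its vertices can be coloured black and white so that every element of $\mathcal S$ has exactly $j$ black vertices. A set with a proper colouring by $n+1$ colours has this property: make one colour class black.

A nonempty set $\mathcal S$ is *admissible* if it is equicolourable or if $k\ge2$. Let $\omega(\mathcal S)$ be the interior of the union of its elements, and put
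$$K=\max_{\mathcal S\text{ admissible}}\ \sup_{0\ne\varphi\in H_0^1(\omega(\mathcal S))}\frac{\|\varphi\|}{\|h_{\mathcal T}\nabla\varphi\|},
\qquad
H=\max_{\mathcal S\text{ admissible}}C_{\omega(\mathcal S)}.$$
A single element is admissible. Hence $K\gtrsim1$ and $h\lesssim H\le C_\Omega$. For $k\ge2$ we have $H=C_\Omega$.

### 3.1. Lower estimate

**Proposition 3.1.** *There holds $K\lesssim\kappa$.*

*Proof.* Let $\mathcal S$ be admissible and $\omega=\omega(\mathcal S)$. We first construct a continuous piecewise polynomial $s$ of degree $k$ on $\bar\omega$ such that
$$\Pi s=0,\qquad \|s\|_T^2=|T|,\qquad |s|\lesssim1\quad\text{on every }T\in\mathcal S.$$

For $k=1$, assign the value $n+1-j$ to the black vertices and $-j$ to the white ones, and normalize.

For $k\ge2$, take a multiple of $(1-\Pi)\sum_{i=0}^n\lambda_i^k$, where the $\lambda_i$ are barycentric coordinates. This function is nonzero. Indeed, in the barycentric direction $(n,-1,\dots,-1)$ the leading coefficient of the sum is $n^k+(-1)^kn\ne0$. Since $\Pi$ commutes with affine changes of variables, $s$ is the same symmetric polynomial of the $\lambda_i$ on every element. It is therefore continuous.

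Let $\varphi\in H_0^1(\omega)$. Define a continuous piecewise affine function $\chi$ as follows. At a vertex in $\omega$, its value is the mean of $\varphi$ over the star. At all other vertices it is zero. The star of a vertex outside $\omega$ contains an element or a boundary face on which $\varphi$ vanishes. The Poincaré and Friedrichs inequalities on stars thus yield
$$\|\varphi-\chi\|+\|h_{\mathcal T}\nabla\chi\|\lesssim\|h_{\mathcal T}\nabla\varphi\|.$$

The product $\chi s$, extended by zero, is continuous and vanishes on $\Gamma$. Let $v\in Y_h$ be its Lagrange interpolant, and let $\chi_T$ be the mean of $\chi$ on $T$. On $T\in\mathcal S$, the function $v-\chi_Ts$ interpolates $(\chi-\chi_T)s$, so
$$\|v-\chi_Ts\|_T\lesssim\|h_{\mathcal T}\nabla\chi\|_T.$$
It follows that $\|\Pi v\|\lesssim\|h_{\mathcal T}\nabla\varphi\|$, and that
$$\|\varphi\|\le\|v\|+C\|h_{\mathcal T}\nabla\varphi\|\lesssim\kappa\|h_{\mathcal T}\nabla\varphi\|.\qquad\square$$

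### 3.2. Upper estimate

For the converse we must recover an admissible set and a scalar amplitude from an arbitrary $v\in Y_h$. The idea of cutting a domain where a twisted function becomes small is familiar from magnetic Laplacians [12]. Here the cut is found by sorting the nodal values.

Put $\pi_T=|T|^{-1/2}\|\Pi v\|_T$. For a vertex $z$, let $\hat\pi_z$ be the maximum of $\pi_T$ over the elements that meet the star of $z$.

**Lemma 3.2.** *Let $\mathcal S$ be admissible or empty. Let $g$ be piecewise constant, and assume that*

(a) *$|g_T-g_{T'}|\lesssim\pi_T+\pi_{T'}$ whenever $T$ and $T'$ share a face;*

(b) *every vertex $z\notin\omega(\mathcal S)$ lies in an element $T$ with $|g_T|\lesssim\hat\pi_z$.*

*Then $\|g\|\lesssim K\|\Pi v\|$.*

*Proof.* Define a continuous piecewise affine function $\chi$. At a vertex in $\omega(\mathcal S)$, let it equal the value of $g$ on one element of the star. At the other vertices let it vanish. Then $\chi\in H_0^1(\omega(\mathcal S))$.

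By (a) and (b), $|\chi(z)-g_T|\lesssim\hat\pi_z$ for every vertex $z$ of every element $T$. Summation gives
$$\|\chi-g\|+\|h_{\mathcal T}\nabla\chi\|\lesssim\|\Pi v\|.$$
It remains to use $\|\chi\|\le K\|h_{\mathcal T}\nabla\chi\|$ and $K\gtrsim1$. $\square$

**Proposition 3.3.** *There holds $\kappa\lesssim K$.*

*Proof.* Let $v\in Y_h$.

(i) *The case $k=1$.* On each element $T$, order the vertices so that their values satisfy $v_{T,1}\ge\dots\ge v_{T,n+1}$. Put $g_T^j=v_{T,j}-v_{T,j+1}$. Since $\Pi v$ is the mean of the nodal values,
$$\|v\|\le\|\Pi v\|+\sum_{j=1}^n\|g^j\|.$$
It suffices to apply Lemma 3.2 to each $g=g^j$.

Call the first $j$ vertices of $T$ *black in $T$* and the others *white in $T$*. A vertex is *ambiguous* if it is black in one element and white in another. Let $\mathcal S$ consist of the elements without ambiguous vertices. This set is equicolourable or empty.

If $T$ and $T'$ share a face, their lists of nodal values differ in only one entry. The size of the difference is
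$$\delta=(n+1)\,\big|(\Pi v)_T-(\Pi v)_{T'}\big|\le(n+1)(\pi_T+\pi_{T'}).$$
The sorted lists differ by at most $\delta$ in each entry. Hence $|g_T-g_{T'}|\le2\delta$, which is (a). If, in addition, a common vertex $x$ is black in $T$ and white in $T'$, then
$$v_{T,j}\le v(x)\le v_{T',j+1}\le v_{T,j+1}+\delta,\qquad\text{so that}\quad g_T\le\delta.\tag{3.2}$$

To verify (b), let $z\notin\omega(\mathcal S)$. If $z\in\Gamma$, it lies in an element $T$ with a boundary face. At least $n$ nodal values of $T$ vanish, so $g_T\le(n+1)\pi_T$.

If $z\notin\Gamma$, it lies in an element $T_0$ with an ambiguous vertex $x$. The star of $x$ contains two elements with a common face in which $x$ has different colours. Apply (3.2) to them, and then (a) along the star of $x$. This gives $g_{T_0}\lesssim\hat\pi_z$.

(ii) *The case $k\ge2$.* Let $\mathcal H(T)$ be the space of polynomials of degree at most $k$ that are orthogonal on $T$ to those of degree at most $k-1$.

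Suppose that $q\in\mathcal H(T)$ vanishes on the face $\{\lambda_i=0\}$. Then $q=\lambda_ip$ with $\deg p\le k-1$, and $0=\int_Tqp=\int_T\lambda_ip^2$. Thus $q=0$. By equivalence of norms on a reference simplex, every face $E$ of $T$ satisfies
$$|T|^{-1/2}\|q\|_T\lesssim\max_E|q|,\qquad q\in\mathcal H(T).\tag{3.3}$$

Put $q_T=(v-\Pi v)|_T$ and $g_T=|T|^{-1/2}\|q_T\|_T$. Let $T,T'$ share the face $E$, and let $\rho:T\to T'$ be the affine bijection that fixes $E$ pointwise. Then $q_T-q_{T'}\circ\rho\in\mathcal H(T)$. Since $v$ is continuous, the trace of this polynomial on $E$ is, up to sign, the jump of $\Pi v$. Now (3.3) and the reverse triangle inequality give (a).

On a boundary face we have $q_T=-\Pi v$, so (3.3) also gives (b) with $\mathcal S=\mathcal T$. Hence $\|v-\Pi v\|=\|g\|\lesssim K\|\Pi v\|$. $\square$

Propositions 3.1 and 3.3 give the following result.

**Theorem 3.4.** *On every shape-regular mesh, $\kappa\simeq K$. If the mesh is also quasi-uniform, then $h\kappa\simeq H$, with constants depending in addition on the quasi-uniformity.*

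In particular, $\kappa$ is finite. The smallest eigenvalue of the symmetric operator $Q_h\Pi$ on $Y_h$ is $\kappa^{-2}$. We fix a corresponding eigenvector $v_*$ with $\|v_*\|=1$, and note that
$$\|v_*-\Pi v_*\|^2=1-\kappa^{-2},\qquad
\|\Pi v_*-\kappa^{-2}v_*\|^2=\kappa^{-2}(1-\kappa^{-2}).\tag{3.4}$$

## 4. Two-sided estimates for the width of the enclosure

From now on, unless stated otherwise, $\Omega$ is convex and $\mathcal T$ is quasi-uniform. We use three standard facts.

- There holds $\|A_h\|\lesssim h^{-2}$.
- There holds $\|y_g\|_{H^2}\lesssim\|g\|$ [10]. Hence the Ritz projection of $y_g$ has energy error $\lesssim h\|g\|$.
- If $g$ is a piecewise polynomial of degree at most $k+1$, then testing with $g$ times the element bubbles gives
$$\|\nabla y_g\|\gtrsim h\|g\|.\tag{4.1}$$

### 4.1. Upper estimate

**Proposition 4.1.** *For all $a>0$ and $f\in L_2(\Omega)$,*
$$J^\oplus-J^\ominus\lesssim h^2\mu^2\|f\|^2,\qquad \mu^2=\min\{\kappa^2,\,1+h^2/a\}.$$

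*Proof.* Put $B=\|\nabla y_h\|^2+a\|u_h\|^2$. By (2.2), $B=(f,y_h)$ and $\|\Pi y_h\|^2\le aB$. The definition of $\kappa$ and the elementwise Poincaré inequality give
$$\|y_h\|^2\le\kappa^2aB,\qquad \|y_h\|^2\le aB+Ch^2B.$$
Thus $B\lesssim\mu\sqrt{aB}\,\|f\|$, that is, $B\lesssim a\mu^2\|f\|^2$. Since $y_h$ is the Ritz projection of $y_{u_h+f}$, (2.6) yields
$$J^\oplus-J^\ominus\lesssim h^2\|u_h+f\|^2+\frac{h^2}a\|\nabla y_h\|^2\lesssim h^2\Big(\|f\|^2+\frac Ba\Big).\qquad\square$$

### 4.2. Lower estimates

**Proposition 4.2.** *There is $\varepsilon>0$, depending only on the quantities allowed in $\lesssim$, with the following property. Put $a_*=\varepsilon h^2\kappa^{-2}$ and*
$$f=A_hv_*+\frac{v_*}{a\kappa^2}.$$

(i) *If $a\le a_*$, then $J^\oplus-\bar J\gtrsim h^2\kappa^2\|f\|^2$.*

(ii) *If $a=a_*$, then $\bar J-J^\ominus\gtrsim h^2\kappa^2\|f\|^2$.*

(iii) *If $a\ge a_*$, then $J^\oplus-J^\ominus\gtrsim(h^4/a)\|f\|^2$.*

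*Proof.* By (2.2), $y_h=v_*$ and $u_h=-\Pi v_*/a$.

(i) We have $\|A_hv_*\|\le C\varepsilon/(a\kappa^2)$. With (3.1) and (3.4), this gives
$$\|f\|\le\frac{1+C\varepsilon}{a\kappa^2},\qquad
\|u_h+f\|\ge\frac{\sqrt{1-\theta}-C\varepsilon}{a\kappa}.\tag{4.2}$$
By (4.1), for all small $\varepsilon$,
$$J^\oplus\ge\tfrac12\|\nabla y_{u_h+f}\|^2\ge c\,h^2\kappa^2\|f\|^2,$$
where $c$ is independent of $\varepsilon$. By (2.3), $\bar J\le\frac\varepsilon2h^2\|f\|^2$. The claim follows if $\varepsilon\le c$.

(ii) By (2.3) and (4.2), $\|\bar y\|\le a\|f\|\le(1+C\varepsilon)\theta$. For small $\varepsilon$ we obtain $\|y_h-\bar y\|\ge(1-\theta)/2$. Now (2.5) and (4.2) give
$$\bar J-J^\ominus\gtrsim a^{-1}\gtrsim a\kappa^4\|f\|^2=\varepsilon h^2\kappa^2\|f\|^2.$$

(iii) With $\varepsilon$ fixed, $\|f\|\lesssim h^{-2}$. By (2.6) and (3.4), $J^\oplus-J^\ominus\ge(1-\theta)/(2a)$. $\square$

**Theorem 4.3.** *Let $\Omega$ be convex and $\mathcal T$ quasi-uniform. For every $a>0$,*
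$$\sup_{\|f\|=1}(J^\oplus-J^\ominus)\simeq\min\Big\{H^2,\ h^2+\frac{h^4}a\Big\}.$$
*Moreover,*
$$\sup_{a>0}\sup_{\|f\|=1}(J^\oplus-\bar J)\ \simeq\ \sup_{a>0}\sup_{\|f\|=1}(\bar J-J^\ominus)\ \simeq\ H^2.$$
*Along a sequence of such meshes, either bound converges uniformly in $a>0$ and $\|f\|\le1$ if and only if $H\to0$. For $k\ge2$ this never happens.*

*Proof.* Let $f\ne0$ be a piecewise polynomial of degree $k+1$ that is orthogonal on every element to the polynomials of degree at most $k$. Then $y_h=0$ and $u_h=0$. By (2.6) and (4.1), $J^\oplus-J^\ominus\gtrsim h^2\|f\|^2$ for every $a$. Combine this with Propositions 4.1 and 4.2, and use $h\kappa\simeq H$. $\square$

*Remark 4.1.* For $a\gtrsim h^2$ the width is of order $h^2$ whatever the value of $H$. This is the range tested in [5]. For small $a$, the loss is a real error of the computed control, because $J^\oplus$ is its true cost.

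## 5. Estimates for the control in the $L_2$ norm

We now treat two functionals together. The index $r=1$ refers to Problems P and P$_h$. The index $r=2$ refers to the same problems with $\|\nabla y\|^2$ replaced by $\|y\|^2$ in $J$.

Let $A=-\Delta$ with Dirichlet conditions. The exact and discrete tracking terms are $\frac12(A^{-r}g,g)$ and $\frac12(A_h^{-r}Q_hg,g)$, where $g=u+f$. The optimality conditions therefore read
$$\bar u=-w,\quad w=(1+aA^r)^{-1}f;\qquad
u_h=-\Pi w_h,\quad aA_h^rw_h+Q_h\Pi w_h=Q_hf.\tag{5.1}$$
We have $\|w\|\le\|f\|$, and $w\to f$ in $L_2(\Omega)$ as $a\to0$. For $r=1$, $\bar y=aw$ and $y_h=aw_h$.

**Proposition 5.1.** *For $r=1,2$, without assuming convexity or quasi-uniformity,*
$$\sup_{a>0}\sup_{\|f\|=1}\|u_h\|=\kappa.$$

*Proof.* Testing (5.1) with $w_h$ gives $\|\Pi w_h\|^2\le(f,w_h)\le\kappa\|f\|\,\|\Pi w_h\|$. For $f=v_*$ and $a\to0$, we have $w_h\to\kappa^2v_*$, and hence $\|u_h\|\to\kappa$. $\square$

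**Theorem 5.2.** *Let $\Omega$ be convex and $\mathcal T$ quasi-uniform. For $r=1,2$,*
$$\sup_{a>0}\ \sup_{0\ne f\in Y_0}\frac{\|u_h-\bar u\|}{\|\nabla f\|}\simeq H.$$

*Proof.* Take $f=v_*$ and let $a\to0$. By (3.4), $\|u_h-\bar u\|^2\to\kappa^2-1\ge(1-\theta)\kappa^2$. Since $\|\nabla v_*\|\lesssim h^{-1}$, the supremum is $\gtrsim h\kappa\simeq H$.

For the upper estimate, put $\tilde w=(1+aA_h^r)^{-1}Q_hf$. We claim that
$$\|\nabla\tilde w\|\lesssim\|\nabla f\|,\qquad \|w-\tilde w\|\lesssim h\|\nabla f\|.\tag{5.2}$$
The first bound follows from $\|\nabla\tilde w\|\le\|\nabla Q_hf\|$ and the $H^1$ stability of $Q_h$ on quasi-uniform meshes.

For the second, let $\zeta=a$ if $r=1$, and $\zeta=i\sqrt a$ if $r=2$. Then $w$ is the real part of $p=(1+\zeta A)^{-1}f$, and $\tilde w$ is the real part of its Galerkin approximation $p_h$. The associated sesquilinear form satisfies
$$\big|\zeta\|\nabla v\|^2+\|v\|^2\big|\ge2^{-1/2}\big(|\zeta|\|\nabla v\|^2+\|v\|^2\big).$$
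Céa's lemma, the Scott–Zhang interpolant [18], and $H^2$ regularity give
$$\|p-p_h\|^2\lesssim h^2\big(|\zeta|\|Ap\|^2+\|\nabla p\|^2\big)\le2h^2\|\nabla f\|^2.$$
The last step uses $(|\zeta|t^2+t)/|1+\zeta t|^2\le2t$ for $t>0$. This proves (5.2).

The difference $d=w_h-\tilde w$ satisfies
$$a(A_h^rd,d)+\|\Pi d\|^2=(\tilde w-\Pi\tilde w,d)\lesssim h\|\nabla f\|\,\kappa\|\Pi d\|.$$
Hence $\|\Pi d\|\lesssim H\|\nabla f\|$. The assertion follows from
$$u_h-\bar u=(w-\tilde w)+(\tilde w-\Pi\tilde w)-\Pi d.\qquad\square$$

## 6. The effective size of particular meshes

In this section $k=1$.

### 6.1. Meshes with large $H$

**Proposition 6.1.**

(i) *If $\mathcal T$ is a regular (Freudenthal) subdivision of a fixed mesh $\mathcal T_0$, then $H\ge c(\mathcal T_0)>0$. For $n=2$ this includes repeated red refinement.*

(ii) *If $n=2$ and $\mathcal T$ has $M$ interior vertices of odd degree, then $H\gtrsim(M+1)^{-1/2}$.*

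*Proof.* (i) The subdivision of a coarse simplex is an affine image of part of the Kuhn triangulation of $\mathbb Z^n$. The coordinate sum modulo $n+1$ colours it properly. Thus $H$ is at least the Friedrichs constant of that simplex.

(ii) By the pigeonhole principle, $\Omega$ contains an open disc of radius $R\gtrsim(M+1)^{-1/2}$ without odd vertices. Following Heawood [11], we propagate a three-colouring of one triangle along paths in the disc that avoid the vertices. A circuit around an even vertex restores the colouring, and such circuits generate all loops. The elements contained in the disc are therefore properly coloured. If $R\ge2h$, they cover a disc of radius $R/2$. Otherwise use $H\gtrsim h$. $\square$

In the plane, $H\simeq h$ thus requires a fixed positive proportion of odd vertices.

### 6.2. Meshes with small $H$

We use two observations.

(O1) If two elements of an equicolourable set share a face, their two remaining vertices have the same colour.

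(O2) If a patch is not equicolourable, every admissible $\mathcal S$ omits one of its elements. Every $\varphi\in H_0^1(\omega(\mathcal S))$ vanishes on that element.

**Proposition 6.2.** *Every shape-regular mesh of a Lipschitz polyhedron has a shape-regular refinement with $3n+1$ times as many elements and $\kappa\lesssim1$. Quasi-uniformity is not needed.*

*Proof.* Split each $T$ into $n+1$ simplices at its barycentre, and split two of these children in the same way. Suppose that the resulting patch is equicolourable.

By (O1), all vertices of a split child have the same colour. The two split children share the barycentre of $T$, and together they contain all vertices of $T$. An unsplit child therefore carries only one colour, which is a contradiction.

By (O2), $\varphi$ vanishes on a fixed fraction of each $T$. The Poincaré inequality on $T$ gives $K\lesssim1$. $\square$

Next, divide $\Omega=(0,1)^2$ into $N^2$ square cells of side $b=1/N$, with $N\ge3$. Cut every cell by its diagonal of direction $(1,1)$. Label the vertex $b(i_1,i_2)$ by $i_1+i_2$ modulo 3. This is a proper colouring, so $H=C_\Omega$.

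To *flip* a cell means to use its other diagonal. A *defect* is a block of $3\times3$ cells in which exactly the central cell is flipped.

**Lemma 6.3.** *A defect is not equicolourable.*

*Proof.* Suppose that it is. After exchanging the colours, we may assume $j=1$. The triangles of the eight outer cells are connected through edges and contain all vertices of the block. By (O1), the black vertices are exactly those with one particular label.

The central triangles carry the labels $(l,l+1,l+1)$ and $(l+1,l+1,l+2)$. No label occurs exactly once in both. $\square$

**Theorem 6.4.** *Let $1\le M\le N^2$. Among the meshes with at most $M$ flipped cells,*
$$\min H^2\simeq\min\Big\{1,\ \frac1M\log\frac{2N^2}M\Big\}.$$
*If instead each cell is flipped independently with probability $1/2$, then $H^2\simeq N^{-2}\log N$ with probability tending to one as $N\to\infty$.*

*Proof.* The logarithm comes from the capacity of small holes, as in [17].

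*Lower estimate.* The triangles of the unflipped cells form an equicolourable set $\mathcal S$. Put $R=1/(6\sqrt M)$. If $R<2b$, then $M\simeq N^2$, and $H\gtrsim b$ suffices.

Otherwise, attach to the centre $x_i$ of each flipped cell a cutoff $\chi_i$. It vanishes for $|x-x_i|\le b$, equals one for $|x-x_i|\ge R$, and is affine in $\log|x-x_i|$ in between. Let $\varphi$ be the product of $\min_i\chi_i$ and the first Dirichlet eigenfunction of the square, normalized to have maximum one. Then $\varphi\in H_0^1(\omega(\mathcal S))$, and
$$\|\varphi\|^2\ge\tfrac14-\pi MR^2\ge\tfrac18,\qquad
\|\nabla\varphi\|^2\lesssim1+\frac M{\log(R/b)}.$$
Since $\log(R/b)\simeq\log(2N^2/M)$, the estimate follows.

*Upper estimate.* Put $q=\min\{\lfloor\sqrt M\rfloor,\lfloor N/3\rfloor\}\simeq\sqrt M$. Divide the cells into $q^2$ rectangles whose sides have $\lfloor N/q\rfloor$ or $\lceil N/q\rceil$ cells. Place one defect in each rectangle $D$.

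Let $\mathcal S$ be admissible and $\varphi\in H_0^1(\omega(\mathcal S))$. By (O2), $\varphi$ vanishes on a triangle $T\subset D$, whose centre we call $x_T$. The mean $\varphi_D$ satisfies [9, Lemma 7.16]
$$|\varphi(x)-\varphi_D|\lesssim\int_D\frac{|\nabla\varphi(x')|}{|x-x'|}\,dx'\qquad\text{for a.e. }x\in D.$$
Averaging over $T$ gives
$$|\varphi_D|\lesssim\int_D\frac{|\nabla\varphi(x')|}{b+|x'-x_T|}\,dx'\lesssim\sqrt{\log(N/q)}\,\|\nabla\varphi\|_D.$$
With the Poincaré inequality, $\|\varphi\|_D^2\lesssim q^{-2}\log(N/q)\|\nabla\varphi\|_D^2$. Sum over $D$, and recall that $H\le C_\Omega$.

*Random flips.* Use rectangles with between $L$ and $2L$ cells per side, where $L=\lceil C_0\sqrt{\log N}\rceil$. Each contains $\lfloor L/3\rfloor^2$ disjoint blocks, which are defects independently with probability $2^{-9}$. By Hoeffding's inequality, at least a fraction $2^{-10}$ of them are defects, except with probability at most $e^{-cL^2}$.

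For a large fixed $C_0$, this holds in all rectangles with probability tending to one. Then $\varphi$ vanishes on a fixed fraction of every rectangle, and $H\lesssim Lb$.

Conversely, put $\ell=\lfloor\sqrt{\log_2N}\rfloor$. There are $\lfloor N/\ell\rfloor^2$ disjoint blocks of $\ell\times\ell$ cells. Each is free of flips with probability at least $1/N$. With probability tending to one, some block is free of flips, and then $H\gtrsim\ell b$. $\square$

Thus $M$ flips can restore uniform convergence exactly when $M/\log N\to\infty$. The full order $H\simeq h$ requires $M\simeq N^2$, and one flip in nine cells is enough.

## 7. Practical consequences

The lower estimates of Sections 4 and 5 use loads that depend on the mesh. The instability can also occur for a fixed smooth load.

**Example.** Let $k=1$, and divide $(0,1)^2$ into $N^2$ cells $Q$ of side $b=1/N$ and centre $x_Q$. Cut each cell into four triangles by joining its corners to $z_Q=x_Q+(b/4,0)$.

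Colouring the points $z_Q$ black shows that $H=C_\Omega$, so $\kappa\simeq1/b$. Let $\phi_Q$ be the hat function at $z_Q$, and put $s=3\sum_Q\phi_Q-1$. Then $\Pi s=0$.

**Proposition 7.1.** *On these meshes the following holds.*

(i) *Let $0\ne f\in C_c^\infty(\Omega)$ and $r\in\{1,2\}$. There are $c,\varepsilon>0$, depending on $f$, such that for all large $N$ and all $a\le\varepsilon b^{2r+2}$,*
$$\|u_h-\bar u\|\ge c.$$
*For $r=1$, moreover, $J^\ominus\le-c\,b^{-2}\bar J$.*

(ii) *Let $f=1$ and $r=1$. If $N\to\infty$ and $a=o(b^4)$, then $J^\ominus/\bar J\to\frac12$.*

*Proof.* (i) Constants may now depend on $f$. Let $I_h$ be nodal interpolation, and put $v=I_h(s\,\partial_1f)\in Y_h$. On $Q$ we have $v=\partial_1f(x_Q)s+O(b)$. Hence $\|v\|\lesssim1$ and $\|\Pi v\|\lesssim b$.

The centroid of a pyramid lies a quarter of the way from the centroid of its base to its apex. Therefore
$$\int_Q(x-x_Q)s\,dx=\frac{b^2}4(z_Q-x_Q)=\Big(\frac{b^3}{16},\,0\Big).$$
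Using $\Pi s=0$ and Taylor's formula, we find
$$(f-\Pi f,v)=\sum_Q\partial_1f(x_Q)\int_Qfs\,dx+O(b^2)=\frac b{16}\|\partial_1f\|^2+O(b^2).$$

By Theorem 5.2, $\|u_h\|\lesssim1$. Thus $\|w_h\|\le\kappa\|u_h\|\lesssim1/b$, and $a|(A_h^rw_h,v)|\lesssim\varepsilon b$. Equation (5.1) gives
$$(\Pi w_h-\Pi f,\Pi v)=(f-\Pi f,v)-a(A_h^rw_h,v)\gtrsim b$$
for small $\varepsilon$ and large $N$. Consequently, $\|u_h+\Pi f\|\gtrsim1$. Since $\bar u+\Pi f\to0$, the first claim follows.

Let $r=1$ and $d=w_h-I_hf$. We have just seen that $\|\Pi d\|\gtrsim1$. On the other hand,
$$\|\Pi d\|^2\le(f-\Pi I_hf,d)-a(A_hI_hf,d)\lesssim b\|d\|.$$
Hence $\|d\|\gtrsim1/b$, and so $\|w_h-w\|\gtrsim1/b$ for large $N$. By (2.5) and (2.3),
$$\bar J-J^\ominus\ge\tfrac a2\|w_h-w\|^2\gtrsim ab^{-2}\gtrsim b^{-2}\bar J.$$
This gives the second claim for large $N$.

(ii) The function $w^*=1+s$ belongs to $Y_h$, and satisfies $\Pi w^*=1$ and $\|w^*\|^2=3/2$. For $e=w_h-w^*$, equation (5.1) reads $aA_he+Q_h\Pi e=-aA_hw^*$. Testing with $e$ gives
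$$\|e\|\le\kappa^2a\|A_hw^*\|\lesssim ab^{-4}\to0.$$
It follows that
$$J^\ominus/a=(1,w_h)-\tfrac a2\|\nabla w_h\|^2-\tfrac12\|w_h\|^2\to1-\tfrac34=\tfrac14,$$
while $\bar J/a=\frac12(1,w)\to\frac12$. $\square$

One remedy is to change the mesh, as in Section 6.2. Another keeps the mesh and both spaces. It takes the state from variational discretization [13], which here amounts to maximizing the minorant, and projects the control afterwards.

**Proposition 7.2.** *Let $\Omega$ be convex, $\mathcal T$ quasi-uniform, $k\ge1$, and $r=1$. Let $\tilde y_h$ maximize $\mathbf C_y$ over $Y_h$, and put $\tilde u_h=-\Pi\tilde y_h/a$. For all $a>0$,*
$$J(y_{\tilde u_h+f},\tilde u_h)-\mathbf C_{\tilde y_h}\lesssim h^2\|f\|^2.$$
*If $f\in Y_0$, then also $\|\tilde u_h-\bar u\|\lesssim h\|\nabla f\|$.*

*Proof.* We have $\tilde y_h=a\tilde w$, with $\tilde w$ as in (5.2). The second estimate follows directly from (5.2).

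For the first, note that $\|\tilde w\|^2+a\|\nabla\tilde w\|^2\le\|f\|^2$, and that $\tilde y_h$ is the Ritz projection of $y_{f-\tilde w}$. Since $\tilde w-\Pi\tilde w$ has zero mean on every element,
$$\|\nabla(y_{\tilde u_h+f}-\tilde y_h)\|\le\|\nabla y_{\tilde w-\Pi\tilde w}\|+Ch\|f-\tilde w\|\lesssim h\|f\|.$$
Also $a\|\tilde w-\Pi\tilde w\|^2\lesssim h^2\|f\|^2$. Insert these bounds into (2.4). $\square$

The spaces $Y_h$ and $\mathcal U_h$ thus always contain a pair that gives an enclosure of width $O(h^2)\|f\|^2$, uniformly in $a$. The solution of Problem P$_h$ attains this order for all $a$ and $f$ exactly when $H\simeq h$.
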